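\documentclass[english,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,babel}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{step}{Step}
\newtheorem{example}{Example}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}


\begin{document}

\title{\bf Optimal stability exponents for an antiplane frictional contact problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an antiplane frictional contact problem governed by the $r$-Laplace operator, $r>2$, in a smooth plane domain. Matei and Sofonea proved that the displacement depends continuously on the load and the friction bounds, and we determine how far this can be improved. First, we prove a sharp interior stability inequality for the gradients of two planar $r$-harmonic functions. Next, we deduce that, near data with a nonzero solution and on compact subsets of the domain, the stress is a Lipschitz function of the data, while the strain is H\"older continuous in $L^q$, $2<q\le\infty$, with an explicit exponent $\tau(q)<1$. Finally, we construct examples, with a fixed smooth load and a single varying friction bound, which show that $\tau(q)$ is optimal and that the best exponent valid up to the boundary in $W^{1,r}$ is $1/(r-1)$. In particular, for every $r>2$, Lipschitz dependence in $W^{1,r}_{\rm loc}$ can fail at a nonzero solution.
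\end{abstract}

\section{Introduction}

Antiplane shear reduces the frictional contact of a long elastic cylinder to a scalar problem on its cross section. The variational analysis of such models can be found in \cite{SM}. Their optimization rests on the dependence of the solution on the data. For linear materials, convergence and differentiability results of this kind are given in \cite{BCJ,ST}, for instance.

In \cite{MS}, Matei and Sofonea studied a class of mixed variational problems and applied their results to an antiplane model for materials of Hencky type. They proved that the displacement depends continuously on the load and on two friction bounds, and they deduced the solvability of several optimization problems. No rate of convergence is given there.

The present paper identifies the best H\"older rates for this model. Its main novelty is a family of examples in which a small change of the friction bound, acting on the boundary, causes a disproportionate change of the strain near an interior point where the stress vanishes. We also prove that no worse interior behaviour occurs near a nonzero solution.

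\medskip
Let $\Omega\subset\mathbb R^2$ be a bounded domain whose smooth boundary $\Gamma$, with outward normal $\nu$, is divided into measurable parts $\Gamma_1,\dots,\Gamma_4$ of positive length. Throughout, $2<r<\infty$ and $\sigma(\xi)=|\xi|^{r-2}\xi$, the shear coefficient being normalized to $1$. We use the space
\[
X=\{v\in W^{1,r}(\Omega): v=0\ \mbox{a.e. on }\Gamma_1\}\subset C(\overline\Omega),\qquad \|v\|_X=\|\nabla v\|_{L^r(\Omega)}.
\]

\begin{problem}\label{P}
Find $u\in X$ and $\lambda\in L^\infty(\Gamma_3)$ such that
\begin{gather}
\int_\Omega\sigma(\nabla u)\cdot\nabla v+\int_{\Gamma_3}\lambda v+g\int_{\Gamma_4}j(u)v=\int_{\Gamma_2}fv\quad\mbox{\rm for all }v\in X,\label{eq}\\
|\lambda|\le\vartheta,\qquad \lambda u=\vartheta|u|\qquad\mbox{\rm a.e. on }\Gamma_3.\label{fr}
\end{gather}
\end{problem}

The following assumptions of \cite{MS} are in force everywhere.

\begin{assumption}
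$j:\mathbb R\to\mathbb R$ is nondecreasing, bounded and Lipschitz.
\end{assumption}

\begin{assumption}
$p=(f,\vartheta,g)$ belongs to $\mathcal P=L^{r'}(\Gamma_2)\times[0,\infty)^2$, where $r'=r/(r-1)$.
\end{assumption}

Relations (\ref{eq}) and (\ref{fr}) are the optimality conditions for the strictly convex and coercive functional
\[
v\mapsto\frac1r\|v\|_X^r+\vartheta\int_{\Gamma_3}|v|+g\int_{\Gamma_4}\int_0^{v}j-\int_{\Gamma_2}fv .
\]
Hence a solution exists and its first component $u(p)$ is unique. The displacement in the mixed formulation of \cite{MS} minimizes the same functional, so \cite[Theorem 7]{MS} contains the following statement.

\begin{theorem}\label{known}
If $f_n\rightharpoonup f$ in $L^{r'}(\Gamma_2)$, $\vartheta_n\to\vartheta$ and $g_n\to g$, then $u(f_n,\vartheta_n,g_n)\to u(f,\vartheta,g)$ in $X$.
\end{theorem}

To describe the rates, for $m\ge0$ let $\kappa(m)$ be the nonnegative root of
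\[
\kappa^2+(r-2)\kappa=(r-1)m^2 .
\]
For an integer $N\ge1$ and $2<q\le\infty$ we put $a_N=\kappa(1+1/N)$, $b_N=\kappa(1/N)$ and
\begin{equation}\label{tau}
\tau_N(q)=\frac{1+2(a_N-1)/q}{a_N-b_N},\qquad \tau(q)=\min_{N\ge1}\tau_N(q).
\end{equation}
The function $\kappa$ is strictly convex, $\kappa(0)=\kappa'(0)=0$, $\kappa(1)=1$ and $\kappa'<\sqrt{r-1}$. Therefore
\begin{equation}\label{ab}
1<a_N-b_N<\sqrt{r-1}.
\end{equation}
Moreover, $b_N=O(N^{-2})$ and $a_N-1\ge\kappa'(1)/N$. Thus $\tau_N(q)<1$ for large $N$, while $\tau_N(q)\to1$. It follows that the minimum in (\ref{tau}) exists and that
\[
(r-1)^{-1/2}<\tau(q)<1 .
\]
For the energy norm, $q=r$, a computation with $c_r=4(r-1)/(r-2)^2$ gives
\[
\tau_N(r)=\frac2r\left(1-\sqrt{\frac{N^2+c_r}{N^2+c_r(N+1)^2}}\right)^{-1},
\]
and the minimum is attained at the first $N$ with $2N(N+1)\ge c_r(2N+3)$. For $r=3,\,4,\,10$ we find $N=9,\,4,\,1$ and $\tau(r)\approx0.977,\ 0.921,\ 0.652$, respectively. The integer $N$ will be the order of a critical point of the displacement, and the worst order tends to infinity as $r\downarrow2$.

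In Section \ref{s2} we compare two $r$-harmonic functions near a critical point. In Section \ref{s3} we derive a uniform interior stability inequality and apply it to Problem \ref{P}. Near any $p$ with $u(p)\ne0$, and on any compact subset of $\Omega$, the strain is $\tau(q)$-H\"older in $L^q$ and the stress is Lipschitz in $L^\infty$, as functions of the data. Section \ref{s4} contains the lower bounds. For suitable smooth domains and loads, varying $\vartheta$ alone shows that neither $\tau(q)$ nor the elementary exponent $1/(r-1)$ in $X$ can be increased, even at nonzero solutions. We also show that a tracking cost used in \cite{MS} can fail to be Lipschitz.

We close this section with the related work on the $r$-Laplacian. The hodograph representation at a critical point is due to Aronsson \cite{A89} and Iwaniec and Manfredi \cite{IM}, and the homogeneous solutions go back to \cite{A86,K}. The number $\tau(\infty)=1/(\kappa(2)-1)$ is the regularity exponent of \cite{IM}. Uniform regularity estimates for the gradient or the flux of a single planar solution can be found in \cite{BDW,MSTU,STU}. The closest perturbation result known to us is \cite{HHM}, on the dependence on a coefficient. It gives the exponent $1/(r-1)$ in $W^{1,r}$, and differentiability when the operator is regularized or there are no critical points. The difficulty caused by critical points is discussed in \cite[Remark 3.5]{HHM}. Our induction over scales is modelled on bubble tree arguments, see \cite{Pa}, and our truncations come from the theory of measure data, see \cite{Ba,BG}.

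\section{Critical points and decay}\label{s2}

We write $z=x_1+ix_2$, denote discs by $B_\rho(z)$, and put $B_\rho=B_\rho(0)$. A continuous weak solution of $\dv\sigma(\nabla u)=0$ is called $r$-harmonic. We use the following facts about such functions, see \cite{BI,IM,L}.

\medskip\noindent
(P1) There are $\alpha,C>0$, depending only on $r$, such that
\[
\rho\sup_{B_\rho}|\nabla u|+\rho^{1+\alpha}[\nabla u]_{C^\alpha(B_\rho)}\le C\osc_{B_{2\rho}}u .
\]
Locally uniform limits are $r$-harmonic, and $u$ is real analytic where $\nabla u\neq0$.

\medskip\noindent
(P2) On the closure of a relatively compact open subset of their domain, the difference of two $r$-harmonic functions attains its extrema on the boundary.

\medskip\noindent
(P3) We have $u_{x_1}-iu_{x_2}=F\circ\chi$, with $F$ holomorphic and $\chi$ a quasiconformal homeomorphism, which is onto $\mathbb C$ if $u$ is entire. Thus the critical points of a nonconstant $u$ are isolated. The \emph{order} of a point is the multiplicity of the corresponding zero of $F$, and it is $0$ at a noncritical point. The sum of the orders inside a circle free of critical points is minus the winding number of $\nabla u$ along it.

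\medskip\noindent
(P4) Let $u_0$ be $r$-harmonic in a domain $G$, with no critical point in the compact set $K\subset G$. If $u,v$ are $r$-harmonic in $G$ and $\osc_G(u-u_0)$, $\osc_G(v-u_0)$ are small enough, then
\[
|\nabla(u-v)|+|D^2(u-v)|\le C(u_0,G,K)\osc_G(u-v)\quad\mbox{on }K.
\]
Indeed, by (P1) both gradients are uniformly close to $\nabla u_0$ near $K$. There $u-v$ solves a uniformly elliptic linear equation with uniformly smooth coefficients, and the Schauder estimates apply.

\medskip
We now fix $N\ge1$ and write
\[
a=a_N,\quad b=b_N,\quad \mu=1+\frac1N,\quad \gamma=\frac1{a-1},\quad \beta=b\gamma .
\]
Then $0<\beta<1$ by (\ref{ab}), and
\begin{equation}\label{tau2}
\tau_N(q)=\frac{\gamma+2/q}{1+\gamma-\beta}.
\end{equation}
On the cylinder $\mathcal C=\mathbb R\times(\mathbb R/2\pi N\mathbb Z)$ we put $\xi=e^{s+i\theta}$. Let $u$ be $r$-harmonic and let $Z_u$ be a smooth map on a part of $\mathcal C$ with $\nabla u(Z_u)=\xi$. The Legendre transform $\varphi=\xi\cdot Z_u-u(Z_u)$ satisfies $\nabla_\xi\varphi=Z_u$ and $D^2_\xi\varphi=(D^2u)^{-1}$. This gives
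\begin{gather}
Z_u=e^{-s+i\theta}(\varphi_s+i\varphi_\theta),\qquad u(Z_u)=\varphi_s-\varphi,\label{inv}\\
\varphi_{ss}+(r-2)\varphi_s+(r-1)\varphi_{\theta\theta}=0.\label{lin}
\end{gather}
For any solution of (\ref{lin}), the Fourier coefficient of $e^{ik\theta/N}$ is a linear combination of
\begin{equation}\label{modes}
e^{\kappa_ks}\quad\mbox{and}\quad e^{-(r-2+\kappa_k)s},\qquad \kappa_k=\kappa(|k|/N).
\end{equation}

For the solution $e^{as}\sin\mu\theta$, formulas (\ref{inv}) become
\begin{equation}\label{model}
Z=e^{s/\gamma+i\theta}(a\sin\mu\theta+i\mu\cos\mu\theta),\qquad U(Z)=(a-1)e^{as}\sin\mu\theta .
\end{equation}
Since $1<a<\mu^2$, we have
\[
\partial_\theta\arg Z=1-\frac{a\mu^2}{a^2\sin^2\mu\theta+\mu^2\cos^2\mu\theta}<0,
\]
and $\arg Z$ changes by $-2\pi$ over a period. Hence $Z$ is a diffeomorphism of $\mathcal C$ onto $\mathbb C\setminus\{0\}$, and (\ref{model}) defines a function $U\in C^1(\mathbb C)$, homogeneous of degree $1+\gamma$, with $\nabla U(Z)=\xi$. Away from $0$, its Hessian is invertible and $\dv\sigma(\nabla U)=0$. As $\sigma(\nabla U)$ is continuous, $U$ is $r$-harmonic in $\mathbb C$. The origin has order $N$. Finally, $Z(s,-\theta)=-\overline{Z(s,\theta)}$, so $U$ is odd in $x_1$, and $0<\theta<\pi N$ corresponds to $x_1>0$.

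The next statement is a form of the representation in \cite{A89,IM}. We include its proof for completeness.

\begin{proposition}\label{p1}
Let $u$ be $r$-harmonic, with $u(0)=0$ and a critical point of order $N$ at $0$.

$(i)$ After a rotation and multiplication by a positive constant, $u=U+o(|z|^{1+\gamma})$ as $z\to0$.

$(ii)$ If $u$ is entire, has no other critical point, and $|\nabla u|\ge c|z|^\gamma$ for large $|z|$, with $c>0$, then $u$ is homogeneous of degree $1+\gamma$.
\end{proposition}

\begin{proof}
By (P3), $\nabla u$ lifts to a homeomorphism of a punctured neighbourhood of $0$ onto a half-cylinder $\{s<s_0\}$. Its inverse $Z_u$ is smooth. Indeed, if $\det D^2u$ vanished at a point of this neighbourhood, ellipticity would give $D^2u=0$ there. The first nonlinear Taylor term would then have degree $n\ge3$ and be harmonic in suitable linear coordinates. So $\nabla u$ would have local degree $1-n$, contrary to its local injectivity.

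As $s\to-\infty$ we have $Z_u\to0$ and $\varphi\to0$, so $\varphi=o(e^s)$ by (\ref{inv}). Thus only the terms $e^{\kappa_ks+ik\theta/N}$ with $|k|>N$ occur in $\varphi$. Let $k$ be the least positive index present. The terms of index $\pm k$ dominate as $s\to-\infty$, together with their derivatives, and the curve $Z_u(s,\cdot)$ winds $N-k$ times around $0$. It is a Jordan curve, so $k=N+1$. The leading term is therefore $Ae^{as}\sin\mu(\theta-\theta_0)$ with $A>0$. Comparing (\ref{inv}) with (\ref{model}) we get $A^{\gamma}u(e^{i\theta_0}z)=U(z)+o(|z|^{1+\gamma})$.

In case $(ii)$, $F$ is a polynomial with a single zero, so $s_0=\infty$. The growth condition gives $Z_u=O(e^{s/\gamma})$, hence $\varphi_\theta=O(e^{as})$, as $s\to\infty$. Thus $\varphi$ equals its leading term.
\end{proof}

We say that an $r$-harmonic function $u$ in $B_R$ is \emph{$\eta$-close on $[\rho_0,R]$} if
\[
\osc_{B_\rho}(u-U)\le\eta\rho^{1+\gamma}\quad\mbox{for all positive }\rho\in[\rho_0,R].
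\]
For two functions $u,v$ we put $h=v-u$ and $\omega(\rho)=\osc_{B_\rho}h$. We also write $\ell(s)=e^{s/\gamma}$. In the rest of this section all constants depend only on $r$ and $N$.

\begin{proposition}\label{p2}
There are $\eta>0$ and $L,C_1>1$ with the following property. Let $u,v$ be $\eta$-close on $[\rho_0,R]$, where $0<L^2\rho_0<R$, and define $s_\pm$ by $\ell(s_-)=L\rho_0$, $\ell(s_+)=R/L$. Then $(\ref{lin})$ has a solution $\psi$ on $\{s_-\le s\le s_+\}$ such that $E(s)=\|(\psi_s,\psi_\theta)(s,\cdot)\|_{L^2(0,2\pi N)}$ satisfies
\begin{equation}\label{comp}
C_1^{-1}\omega(\ell(s)/L)\le E(s)\le C_1\omega(L\ell(s)).
\end{equation}
If $u=U$, then in addition
\begin{equation}\label{quad}
|\psi-h(Z)|\le C_1\ell(s)^{-1-\gamma}\omega(L\ell(s))^2 .
\end{equation}
\end{proposition}

\begin{proof}
The substitution $u\mapsto t^{-1-\gamma}u(t\,\cdot)$ fixes $U$ and translates $s$, so it suffices to make the construction and the estimates at $s=0$. Choose $L$ large and $\iota$ small, so that the discs $B_\iota(Z(0,\theta))$ lie in $K=\{2/L\le|z|\le L/2\}$ and, on each of them, $D^2U$ differs from its value $M$ at the centre by at most $1/(4|M^{-1}|)$.

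By (P4), the first two derivatives of $u-U$ and $v-U$ are $O(\eta)$ on $K$. For small $\eta$, the maps $\nabla u$ and $\nabla v$ are therefore uniformly bi-Lipschitz on each disc. By the contraction principle they take the value $e^{i\theta}$ at unique points $Z_u$, $Z_v$ of this disc, at distance $O(\eta)$ from its centre. Uniqueness and the implicit function theorem show that $Z_u$, $Z_v$ are smooth in $(s,\theta)$, with $|\partial_\theta Z_v|\le C$ at $s=0$.

Let $\psi$ be the Legendre transform of $u$ minus that of $v$. At $s=0$ we have
\[
|(\psi_s,\psi_\theta)|=|Z_u-Z_v|,\qquad \nabla h(Z_v)=\nabla u(Z_u)-\nabla u(Z_v).
\]
Hence $|(\psi_s,\psi_\theta)|$ is comparable to $|\nabla h(Z_v)|$, which is at most $C\omega(L)$ by (P4). This proves the upper bound in (\ref{comp}). It also shows that $h$ oscillates by at most $CE(0)$ along the closed curve $Z_v(0,\cdot)$. This curve is homotopic to $Z(0,\cdot)$ in $K$, so $B_{1/L}$ lies in a bounded component of its complement. The lower bound follows from (P2). Finally,
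\[
\psi-h(Z_u)=v(Z_v)+\nabla v(Z_v)\cdot(Z_u-Z_v)-v(Z_u)=O(|Z_u-Z_v|^2),
\]
which gives (\ref{quad}).
\end{proof}

We fix $\eta$ so small that (P4) also applies, with $u_0=U$, $G=B_1$ and $K=\{1/4\le|z|\le1/2\}$, to oscillations not exceeding $\eta$.

\begin{proposition}\label{p3}
There are $C_2\ge1$ and $c_0>0$ such that the following hold for $\rho_0>0$.

$(i)$ If $u,v$ are $\eta$-close on $[\rho_0,R]$, then for $\rho_0\le\rho\le R$,
\begin{align}
\omega(\rho)&\le C_2(\rho/R)^\beta\omega(R),\label{dec1}\\
\omega(\rho)&\le C_2(\rho/R)^{1+\gamma}\omega(R)+C_2\rho_0\rho^\gamma.\label{dec2}
\end{align}

$(ii)$ If $u$ is $\eta/2$-close on $[\rho_0,1]$, $v$ is $r$-harmonic in $B_1$, and $\omega(1)\le c_0\rho_0^{1+\gamma-\beta}$, then $v$ is $\eta$-close on $[\rho_0,1]$.
\end{proposition}

\begin{proof}
$(i)$ Fix $T$ with $\ell(T)\ge L^2$ and $C_1^2e^{-(r-2)T}\le1/2$. Since $\omega$ is nondecreasing, we may assume that $L^2\ell(T)\rho\le R$. Then Proposition \ref{p2} applies.

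Let $y_k(s)$ be the $k$th Fourier coefficient of $(\psi_s,\psi_\theta)$, and let $s_-\le s'\le s\le s_+$. For $k\ne0$, the maximum principle for the ordinary differential equation with solutions (\ref{modes}) gives
\[
|y_k(s)|\le e^{\kappa_k(s-s_+)}|y_k(s_+)|+e^{-(r-2)(s-s')}|y_k(s')| .
\]
Moreover, $y_0(s)=e^{-(r-2)(s-s')}y_0(s')$. For $0<|k|\le N$, the vector $y_k(s')$ determines the Cauchy data of the $k$th coefficient of $\psi$, and $\kappa_k\le1$. So $|y_k(s)|\le Ce^{s-s'}|y_k(s')|$ for $|k|\le N$. Parseval's identity now yields
\begin{align}
E(s)&\le e^{b(s-s_+)}E(s_+)+e^{-(r-2)(s-s')}E(s'),\label{E1}\\
E(s)&\le e^{a(s-s_+)}E(s_+)+Ce^{s-s'}E(s').\label{E2}
\end{align}

Define $s\in[s_-,s_+-T]$ by $\ell(s)=L\rho$. By (\ref{comp}), the monotonicity of $\omega$ and (\ref{E1}),
\[
E(s)\le C_1^2E(s+T)\le C_1^2e^{b(s+T-s_+)}E(s_+)+\tfrac12E(s).
\]
We absorb the last term and use (\ref{comp}) again to obtain (\ref{dec1}). For (\ref{dec2}) we use (\ref{E2}) with $s'=s_-$, noting that $e^{s-s_-}=(\rho/\rho_0)^\gamma$ and $E(s_-)\le C_1\omega(L^2\rho_0)\le C\rho_0^{1+\gamma}$.

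$(ii)$ Put $c_0=\eta/(4C_2)$. Let $\rho_*$ be the least number in $[\rho_0,1]$ such that $\omega(\rho)\le\frac\eta2\rho^{1+\gamma}$ on $[\rho_*,1]$. Both functions are $\eta$-close on $[\rho_*,1]$, so (\ref{dec1}) gives $\omega(\rho_*)\le\frac\eta4\rho_*^{1+\gamma}$. As $\omega$ is nondecreasing, the minimality of $\rho_*$ forces $\rho_*=\rho_0$.
\end{proof}

\section{Stability and convergence rates}\label{s3}

We begin with an inequality that involves no boundary conditions and no assumption on the critical points. In the second part of the section we apply it to Problem \ref{P}.

\begin{theorem}\label{stab}
Let $2<q\le\infty$ and let $u,v$ be bounded $r$-harmonic functions in $B_1\subset\mathbb R^2$. Put $S=\osc_{B_1}u+\osc_{B_1}v$ and $\varepsilon=\osc_{B_1}(u-v)$. Then
\begin{align}
\|\nabla u-\nabla v\|_{L^q(B_{1/2})}&\le C(r,q)\,S^{1-\tau(q)}\varepsilon^{\tau(q)},\label{st1}\\
\|\sigma(\nabla u)-\sigma(\nabla v)\|_{L^\infty(B_{1/2})}&\le C(r)\,S^{r-2}\varepsilon.\label{st2}
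\end{align}
\end{theorem}

\begin{proof}
We treat both inequalities by estimating
\[
Q(u,v)=(|\nabla u|+|\nabla v|)^w|\nabla u-\nabla v|
\]
in $L^q$. For (\ref{st1}) we take $w=0$, $\tau=\tau(q)$. For (\ref{st2}) we take $w=r-2$, $q=\infty$, $\tau=1$. In both cases, (\ref{ab}) and (\ref{tau2}) show that for every $N$,
\begin{equation}\label{key}
m:=(1+w)\gamma+2/q\ge\tau(1+\gamma-\beta).
\end{equation}
The main part of the proof concerns the following assertion.

\medskip\noindent
{\bf Claim.} \emph{Let $u$ be a nonconstant $r$-harmonic function in a disc $G$, and let $z_0\in G$. There is a disc $B$ around $z_0$ such that, for all $r$-harmonic $u_n,v_n$ converging to $u$ uniformly in $G$,}
\[
\|Q(u_n,v_n)\|_{L^q(B)}=O(\varepsilon_n^\tau),\qquad\varepsilon_n=\osc_G(u_n-v_n).
\]

We use induction on the order $N$ of $z_0$. The case $N=0$ follows from (P4). Let $N\ge1$. By Proposition \ref{p1}, after a similarity of the plane and an affine change of the values, we may assume that $z_0=0$, that $B_2\subset G$, that $u$ is $\eta/4$-close on $[0,1]$, and that
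\begin{equation}\label{small}
\osc_{B_R}(u-U)=o(R^{1+\gamma})\quad\mbox{as }R\to0.
\end{equation}
We take $B=B_{1/4}$. We may suppose $\varepsilon_n>0$, and it suffices to obtain the bound along a subsequence of any given subsequence. By (P1) and (P3), $u_n$ has a critical point $z_n\to0$. Translating both $u_n$ and $v_n$ by $z_n$, we assume $\nabla u_n(0)=0$ and estimate $Q_n=Q(u_n,v_n)$ on $B_{1/2}$.

Let $\rho_n\ge0$ be the least number such that $u_n$ is $\eta/2$-close on $[\rho_n,1]$. It exists for large $n$, and $\rho_n\to0$. Put
\[
R_n=\max\{\rho_n,(\varepsilon_n/c_0)^{1/(1+\gamma-\beta)}\},\qquad \delta_n(\rho)=\varepsilon_n\rho^{\beta-1-\gamma}.
\]
Then $R_n\to0$ and $\delta_n(R_n)\le c_0$. By (\ref{key}),
\begin{equation}\label{key2}
\rho^m\delta_n(\rho)^\tau\le\varepsilon_n^\tau\quad\mbox{for }0<\rho\le1 .
\end{equation}

\begin{step}We estimate $Q_n$ on $B_{1/2}\setminus B_{R_n/2}$.\end{step}

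By Proposition \ref{p3}, $u_n$ and $v_n$ are $\eta$-close on $[R_n,1]$, and
\begin{equation}\label{rel}
\osc_{B_\rho}(u_n-v_n)\le C_2\rho^{1+\gamma}\delta_n(\rho)\quad\mbox{for }R_n\le\rho\le1.
\end{equation}
For these $\rho$, we rescale, apply (P1) and (P4), and use (\ref{key2}) to get
\[
\|Q_n\|_{L^q(B_{\rho/2}\setminus B_{\rho/4})}\le C\rho^m\delta_n(\rho)\le C\varepsilon_n^\tau\delta_n(\rho)^{1-\tau}.
\]
If $\tau<1$ we sum this geometric progression over $\rho=2^{-i}\ge R_n$. If $\tau=1$, then $q=\infty$ and we take the supremum. In both cases we obtain $O(\varepsilon_n^\tau)$.

\begin{step}We treat $B_{R_n/2}$ when $\delta_n(R_n)$ does not tend to zero.\end{step}

Along a subsequence, $\delta_n(R_n)\ge c>0$. By (P1), both gradients are $O(R_n^\gamma)$ on $B_{R_n/2}$. Hence the norm of $Q_n$ there is $O(R_n^m)$, which is $O(\varepsilon_n^\tau)$ by (\ref{key2}).

\begin{step}We treat $B_{R_n/2}$ when $\delta_n(R_n)\to0$.\end{step}

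Now $R_n=\rho_n>0$ for large $n$. Put
\[
\widetilde u_n(z)=\rho_n^{-1-\gamma}\big(u_n(\rho_nz)-u_n(0)\big),
\]
and define $\widetilde v_n$ in the same way. By (P1), a subsequence of $\widetilde u_n$ converges locally uniformly to an entire $r$-harmonic function $\widetilde u$ with $\widetilde u(0)=0$ and $\nabla\widetilde u(0)=0$. By (\ref{rel}), $\widetilde v_n\to\widetilde u$ uniformly in $B_1$. The minimality of $\rho_n$ gives
\begin{equation}\label{nontriv}
\osc_{B_1}(\widetilde u-U)=\eta/2 .
\end{equation}
For fixed $R\le1$ and $t\ge1$, we apply (\ref{dec2}) to $U$ and $u_n$ on $[\rho_n,R]$, at $\rho=t\rho_n$:
\[
\osc_{B_t}(\widetilde u_n-U)\le C_2(t/R)^{1+\gamma}\osc_{B_R}(u_n-U)+C_2t^\gamma .
\]
We let $n\to\infty$, then $R\to0$, and use (\ref{small}) to find
\begin{equation}\label{growth}
\osc_{B_t}(\widetilde u-U)\le C_2t^\gamma\quad\mbox{for all }t\ge1 .
\end{equation}
By (P4), $\nabla\widetilde u-\nabla U=O(|z|^{\gamma-1})$ at infinity. Thus $|\nabla\widetilde u|\ge c|z|^\gamma$ for large $|z|$, and the orders of the critical points of $\widetilde u$ add up to $N$.

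If one of them had order $N$, it would be the only one, hence the origin. Then $\widetilde u$ would be homogeneous of degree $1+\gamma$ by Proposition \ref{p1}$(ii)$, and (\ref{growth}) would give $\widetilde u=U$, contrary to (\ref{nontriv}). So every point has order less than $N$ for $\widetilde u$. The induction hypothesis with $G=B_1$, a finite covering and (\ref{rel}) give
\[
\|Q(\widetilde u_n,\widetilde v_n)\|_{L^q(B_{1/2})}=O(\delta_n(\rho_n)^\tau).
\]
Scaling back multiplies this norm by $\rho_n^m$, and (\ref{key2}) completes the proof of the Claim.

\begin{step}We obtain a uniform bound under a doubling condition.\end{step}

Write $S_z(\rho)=\osc_{B_\rho(z)}u+\osc_{B_\rho(z)}v$. For every $\Lambda>1$ there is $C_\Lambda$ such that all $r$-harmonic $u,v$ in $B_4$ with $S_0(1)=1$ and $S_0(4)\le\Lambda$ satisfy
\begin{equation}\label{dbl}
\|Q(u,v)\|_{L^q(B_1)}\le C_\Lambda\big(\osc_{B_4}(u-v)\big)^\tau .
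\end{equation}
Otherwise there are pairs $u_n,v_n$, vanishing at $0$, which violate (\ref{dbl}) with the constant $n$. The left side is bounded by (P1), so $\osc_{B_4}(u_n-v_n)\to0$. Along a subsequence, both functions converge uniformly in $B_3$ to the same limit, whose oscillation on $B_1$ is $1/2$. The Claim and a finite covering of $\overline B_1$ give a contradiction.

\begin{step}We remove the doubling condition.\end{step}

By homogeneity we may take $S=1$. Put $k=(1+w)/(1+w-\tau)>1$ and $\Lambda=4^k$. Let $z\in B_{1/2}$ be a point where $Q(u,v)>0$. Among the radii $\rho=4^{-i}/2$, $i\ge1$, there is a largest one with $S_z(4\rho)\le\Lambda S_z(\rho)$. If there were none, we would have $S_z(\rho)=O(\rho^k)$ and both gradients would vanish at $z$. For this radius, $0<S_z(\rho)\le S_z(4\rho)\le(8\rho)^k$. Rescaling (\ref{dbl}) we get
\[
\|Q(u,v)\|_{L^q(B_\rho(z))}\le C_\Lambda\rho^{2/q-1-w}S_z(\rho)^{1+w-\tau}\varepsilon^\tau\le C\rho^{2/q}\varepsilon^\tau .
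\]
This settles the case $q=\infty$. For $q<\infty$, the Besicovitch theorem provides a subfamily of these discs, with bounded overlap, which covers all such points $z$. The discs lie in $B_1$, so we conclude by summing the $q$th powers.
\end{proof}

We return to Problem \ref{P} and measure the distance between data by
\[
|p_1-p_2|=\|f_1-f_2\|_{L^1(\Gamma_2)}+|\vartheta_1-\vartheta_2|+|g_1-g_2| .
\]
Part $(i)$ below is the usual monotonicity estimate, recorded for later use.

\begin{theorem}\label{rates}
Write $u_i=u(p_i)$ for $p_1,p_2\in\mathcal P$.

$(i)$ We have $\|u_1-u_2\|_X\le C|p_1-p_2|^{1/(r-1)}$, with $C$ independent of $p_1,p_2$.

$(ii)$ Let $p\in\mathcal P$ satisfy $u(p)\ne0$, let $K\subset\Omega$ be compact and let $2<q\le\infty$. There are $C,\delta>0$ such that, if $|p_1-p|<\delta$ and $|p_2-p|<\delta$, then
\begin{align*}
\|\nabla u_1-\nabla u_2\|_{L^q(K)}&\le C|p_1-p_2|^{\tau(q)},\\
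\|\sigma(\nabla u_1)-\sigma(\nabla u_2)\|_{L^\infty(K)}&\le C|p_1-p_2| .
\end{align*}
\end{theorem}

\begin{proof}
Put $h=u_2-u_1$ and $W=|\nabla u_1|+|\nabla u_2|$. For an interval $I\subset\mathbb R$ let $\Theta(t)=\int_0^t\mathbf 1_I$. We test both equations with $\Theta(h)\in X$ and subtract. By (\ref{fr}), $\lambda_i=\vartheta_i\zeta_i$, with $\zeta_i$ in the subdifferential of $|\cdot|$ at $u_i$. The products $(\zeta_2-\zeta_1)\Theta(h)$ and $(j(u_2)-j(u_1))\Theta(h)$ are nonnegative, and $(\sigma(\nabla u_2)-\sigma(\nabla u_1))\cdot\nabla h\ge cW^{r-2}|\nabla h|^2$. Therefore
\begin{equation}\label{en}
\begin{split}
\int_\Omega W^{r-2}|\nabla\Theta(h)|^2\le{}& C\int_{\Gamma_2}|f_1-f_2||\Theta(h)|\\
&+C\big(|\vartheta_1-\vartheta_2|+|g_1-g_2|\big)\int_\Gamma|\Theta(h)| .
\end{split}
\end{equation}
With $I=\mathbb R$ this gives $\|h\|_X^r\le C|p_1-p_2|\,\|h\|_{L^\infty}\le C|p_1-p_2|\,\|h\|_X$, which proves $(i)$.

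In case $(ii)$, $u(p)$ is nonconstant and $r$-harmonic. Given $z\in\Omega$, choose $R$ such that $\overline{B_{2R}(z)}\subset\Omega$ and the annulus $A=\overline{B_{2R}(z)}\setminus B_R(z)$ contains no critical point of $u(p)$. By $(i)$ and (P1), $W\ge c>0$ on $A$ if $\delta$ is small. Take $I=h(B_R(z))$, so that $|\Theta|\le|I|$. By (P2), $\Theta(h)$ oscillates by $|I|$ on each circle of $A$ centred at $z$. The Cauchy--Schwarz inequality on these circles and (\ref{en}) give
\[
\frac{\log2}{2\pi}|I|^2\le\int_A|\nabla\Theta(h)|^2\le C|p_1-p_2|\,|I| .
\]
Consequently,
\begin{equation}\label{osc}
\osc_{B_R(z)}(u_1-u_2)\le C|p_1-p_2| .
\end{equation}
We apply Theorem \ref{stab} in $B_R(z)$, where the oscillations of $u_1,u_2$ are bounded by $(i)$, and cover $K$ by finitely many of the discs $B_{R/2}(z)$.
\end{proof}

The condition $u(p)\neq0$ cannot be dropped from the strain estimate, because $u(tf,0,0)=t^{1/(r-1)}u(f,0,0)$ for $t>0$.

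\section{Examples and lower bounds}\label{s4}

In this section $j(s)=s/\sqrt{1+s^2}$, the sample law of \cite{MS}. We call a configuration $(\Omega,\Gamma_1,\dots,\Gamma_4,f)$ \emph{regular} if $\Omega$ is smooth and simply connected, each $\Gamma_i$ is a finite union of arcs, and $f\in C^\infty(\overline{\Gamma}_2)$. We first realize each exponent $\tau_N(q)$ as a lower bound.

\begin{theorem}\label{low}
Let $r>2$, $N\ge1$, $\vartheta>0$ and $g\ge0$. There is a regular configuration, with $B_3\subset\Omega$ and $u(f,\vartheta,g)\ne0$, such that for every $2<q\le\infty$,
\[
\liminf_{t\downarrow0}\ t^{-\tau_N(q)}\,\|\nabla u(f,\vartheta-t,g)-\nabla u(f,\vartheta,g)\|_{L^q(B_{1/2})}>0 .
\]
Consequently, $\tau(q)$ cannot be replaced by a larger exponent in Theorem $\ref{stab}$ or in Theorem $\ref{rates}(ii)$.
\end{theorem}

\begin{proof}
\setcounter{step}{0}
Let $U$ be the function (\ref{model}).

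\begin{step}We construct a configuration for which $u(f,\vartheta,g)=U$.\end{step}

We choose three short disjoint smooth arcs in $\{x_1>0\}\setminus\overline B_3$. The arc $\Gamma_1^+$ lies on the ray $Z(\cdot,\pi/\mu)$, where $U=0$. For the other two, take distinct points $Z(s,\theta)$ with $0<\theta<\pi/\mu$ and $s$ large. Near them $U>0$ and $|\sigma(\nabla U)|>\vartheta+g$. Hence there are smooth unit vector fields $\nu$ near these points with
\[
\sigma(\nabla U)\cdot\nu=-\vartheta\qquad\mbox{and}\qquad\sigma(\nabla U)\cdot\nu=-gj(U),
\]
respectively. Let $\Gamma_3^+$ and $\Gamma_4^+$ be short integral curves of the perpendicular fields.

Attach to $B_3$ three disjoint thin strips in $\{x_1>0\}$ which end on these arcs, reaching $\Gamma_3^+$ and $\Gamma_4^+$ from the side that makes $\nu$ the outward normal. Smooth the boundary away from the arcs and reflect in the $x_2$-axis. We obtain a symmetric, smooth, simply connected domain $\Omega\supset B_3$ for which $\Omega^+=\Omega\cap\{x_1>0\}$ is connected. For $i=1,3,4$ let $\Gamma_i$ consist of $\Gamma_i^+$ and its reflection. On the remaining part $\Gamma_2$ put $f=\sigma(\nabla U)\cdot\nu$. Since $U$ and $j$ are odd, Green's formula shows that $(U,\vartheta\operatorname{sign}U)$ solves Problem \ref{P}.

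\medskip
For $0<t<\vartheta$ let $(u_t,\lambda_t)$ be a solution with the data $(f,\vartheta-t,g)$, and put $h_t=u_t-U$.

\begin{step}We show that $h_t$ is odd in $x_1$ and nonnegative in $\Omega^+$.\end{step}

Oddness follows from uniqueness. Thus $v=\min(h_t,0)\mathbf 1_{\Omega^+}$ belongs to $X$. We test both equations with $v$ and subtract:
\[
\int_{\Omega^+}\big(\sigma(\nabla u_t)-\sigma(\nabla U)\big)\cdot\nabla v+\int_{\Gamma_3^+}(\lambda_t-\vartheta)v+g\int_{\Gamma_4^+}\big(j(u_t)-j(U)\big)v=0 .
\]
All three terms are nonnegative and the first one is at least $c\|v\|_X^r$. So $v=0$. In particular, $u_t>0$ and $\lambda_t=\vartheta-t$ on $\Gamma_3^+$.

\medskip
From now on $t$ runs through an arbitrary sequence tending to zero. It suffices to prove a positive lower bound along a subsequence.

\begin{step}We show that a subsequence of $h_t/t$ converges in $C^1_{\rm loc}(\Omega\setminus\{0\})$ to a function $H$ which is positive in $\Omega^+$.\end{step}

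By (\ref{osc}) and (P4), the first two derivatives of $h_t/t$ are locally bounded in $\Omega\setminus\{0\}$. Also, $h_t=0$ on the $x_2$-axis. Hence a limit $H$ exists. It is odd in $x_1$ and nonnegative in $\Omega^+$. The divergence-free fields
\[
V_t=t^{-1}\big(\sigma(\nabla u_t)-\sigma(\nabla U)\big)
\]
converge locally uniformly in $\Omega\setminus\{0\}$ to $D\sigma(\nabla U)\nabla H$. Thus $H$ solves a linear elliptic equation there, and by the strong maximum principle either $H>0$ in $\Omega^+$ or $H\equiv0$.

Let $W=|\nabla u_t|+|\nabla U|$, which is bounded below by a positive constant outside $B_1$. By (\ref{en}) and the trace and Poincar\'e inequalities in $\Omega\setminus\overline B_1$,
\[
\int_\Omega W^{r-2}|\nabla h_t|^2\le Ct\int_\Gamma|h_t|\le Ct\Big(\int_\Omega W^{r-2}|\nabla h_t|^2\Big)^{1/2}.
\]
So the left side is $O(t^2)$. Since $|V_t|\le CW^{r-2}|\nabla h_t|/t$ and $W$ is bounded in $L^r(\Omega)$, H\"older's inequality shows that $V_t$ is bounded in $L^{r'}(\Omega)$. If $H\equiv0$, then $V_t\rightharpoonup0$ in this space. Take a smooth $v\ge0$ whose restriction to $\Gamma$ is nonzero and supported in $\Gamma_3^+$. By Step 2,
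\[
\int_\Omega V_t\cdot\nabla v=\int_{\Gamma_3^+}v>0\quad\mbox{for all }t,
\]
which excludes $H\equiv0$.

\begin{step}We follow the first Fourier mode down to the scale where the perturbation is comparable to $U$.\end{step}

Let $\omega(\rho)=\osc_{B_\rho}h_t$. By (\ref{osc}) with $z=0$ and $R=1$, we have $\omega(1)\le C_3t$. Define $\rho_t$ by
\[
c_0\rho_t^{1+\gamma-\beta}=C_3t .
\]
By Proposition \ref{p3}, $u_t$ is $\eta$-close on $[\rho_t,1]$ and $\omega(\rho)\le Ct\rho^\beta$ on this interval. Let $\psi$ be given by Proposition \ref{p2} for the pair $U,u_t$. Here $s_+$ is fixed and $\ell(s_-)=L\rho_t\to0$. Consider
\[
y(s)=t^{-1}e^{-bs}\int_0^{2\pi N}\psi(s,\theta)\sin(\theta/N)\,d\theta .
\]
Since $e^{bs}=\ell(s)^\beta$, an integration by parts and (\ref{comp}) give
\begin{equation}\label{y}
|y(s)|\le Ct^{-1}\ell(s)^{-\beta}\omega(L\ell(s))\le C\quad\mbox{on }[s_-,s_+].
\end{equation}
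By (\ref{modes}), $y(s)=A_t+A_t'e^{-(r-2+2b)(s-s_-)}$ for some numbers $A_t,A_t'$, and (\ref{y}) bounds $A_t'$ independently of small $t$. Hence
\[
|y(s)-y(s_+)|\le Ce^{-(r-2)(s-s_-)} .
\]
On the other hand, (\ref{quad}) and Step 3 imply that
\[
y(s_+)\to e^{-bs_+}\int_0^{2\pi N}H(Z(s_+,\theta))\sin(\theta/N)\,d\theta .
\]
This limit is positive, because $H(Z)$ has the sign of $\sin(\theta/N)$. Therefore $y(s_-+T)\ge c>0$ for a fixed large $T$ and all small $t$ in the subsequence. With $C_4=L^2\ell(T)$, the first inequality in (\ref{y}) becomes $\omega(C_4\rho_t)\ge ct\rho_t^\beta$. As $q>2$, Morrey's inequality and (\ref{tau2}) yield
\[
\|\nabla h_t\|_{L^q(B_{C_4\rho_t})}\ge c\,t\rho_t^{\beta-1+2/q}=c'\rho_t^{\gamma+2/q}=c''t^{\tau_N(q)} .
\]

This proves the lower bound. For the last assertion we choose $N$ with $\tau_N(q)=\tau(q)$ and recall that $\omega(1)\le C_3t$.
\end{proof}

Next we move the critical point to the boundary. This shows that the strain estimate in Theorem \ref{rates}$(ii)$ does not extend to $K=\overline\Omega$, and that the exponent in Theorem \ref{rates}$(i)$ is optimal among nonzero solutions too.

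\begin{theorem}\label{bdry}
Let $r>2$ and $\tau'>1/(r-1)$. There is a regular configuration with $u(f,0,0)\ne0$ such that
\[
\lim_{t\downarrow0}\ t^{-\tau'}\|u(f,t,0)-u(f,0,0)\|_X=\infty .
\]
\end{theorem}

\begin{proof}
Since $\gamma\to\infty$ as $N\to\infty$, we can fix $N$ with $1+2/(r\gamma)<(r-1)\tau'$. By (\ref{model}), the rays $Z(\cdot,\frac\pi{2\mu})$ and $Z(\cdot,\frac\pi{2\mu}+\pi N)$ form a line to which $\nabla U$ is tangent. Take a smooth simply connected domain whose boundary contains a segment of this line centred at $0$ and, disjoint from it, an arc $\Gamma_1$ of $\{U=-1\}$. Let $\Gamma_3$ be the middle third of the segment and $\Gamma_4$ the rest of it. On the remaining part $\Gamma_2$ put $f=\sigma(\nabla U)\cdot\nu$. Then $u(f,0,0)=1+U$.

Let $u_t=u(f,t,0)$ and $h_t=u_t-1-U$. By Theorem \ref{rates}$(i)$, $h_t\to0$ uniformly. For small $t$ the multiplier therefore equals $t$ on a fixed neighbourhood of $0$ in $\Gamma_3$. We test (\ref{eq}) with $(1-|z|/\rho)^+$, where $\rho$ is small, and use H\"older's inequality:
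\[
t\le\rho^{-2}\int_{\Omega\cap B_\rho}|\nabla u_t|^{r-1}\le C\rho^{\gamma(r-1)}+C\big(\rho^{-2/r}\|h_t\|_X\big)^{r-1}.
\]
Choosing $\rho$ so that $C\rho^{\gamma(r-1)}=t/2$, we get $\|h_t\|_X^{r-1}\ge ct^{1+2/(r\gamma)}$, as required.
\end{proof}

We end with a consequence for the displacement tracking term in the cost functional of \cite[Example 1]{MS}.

\begin{example}
Consider the configuration of Theorem $\ref{low}$ with $\tau_N(r)=\tau(r)$, and let $\tau'>\tau(r)$. There is a target $u_d\in X$ for which $J(t)=\|u(f,\vartheta-t,g)-u_d\|_X^r$ satisfies
\[
\limsup_{t\downarrow0}\ t^{-\tau'}\big(J(t)-J(0)\big)=\infty .
\]
Indeed, $t^{-\tau'}\|h_t\|_X\to\infty$. The uniform boundedness principle gives $\zeta\in X'$ with $\limsup_{t\downarrow0} t^{-\tau'}\zeta(h_t)=\infty$. Let $v$ minimize $\frac1r\|\cdot\|_X^r-\zeta$ on $X$, and put $u_d=U-v$. Then
\[
J(t)-J(0)=\|v+h_t\|_X^r-\|v\|_X^r\ge r\zeta(h_t).
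\]
Taking $\tau'=1$, we see that for every $r>2$ this cost can fail to be locally Lipschitz at a positive friction bound.
\end{example}

\begin{thebibliography}{99}

\bibitem{A86} G. Aronsson, Construction of singular solutions to the $p$-harmonic equation and its limit equation for $p=\infty$, {\it Manuscripta Math.} 56 (1986), 135--158.

\bibitem{A89} G. Aronsson, Representation of a $p$-harmonic function near a critical point in the plane, {\it Manuscripta Math.} 66 (1989), 73--95.

\bibitem{BDW} A.Kh. Balci, L. Diening, M. Weimar, Higher order Calder\'on--Zygmund estimates for the $p$-Laplace equation, arXiv:1904.03388.

\bibitem{Ba} P. Baroni, Sharp H\"older estimates for $p$-Laplace type equations with measure data, arXiv:2612.06270.

\bibitem{BG} L. Boccardo, T. Gallou\"et, Non-linear elliptic and parabolic equations involving measure data, {\it J. Funct. Anal.} 87 (1989), 149--169.

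\bibitem{BI} B. Bojarski, T. Iwaniec, $p$-harmonic equation and quasiregular mappings, in {\it Partial Differential Equations (Warsaw, 1984)}, Banach Center Publ. 19, 1987, 25--38.

\bibitem{BCJ} L. Bourdin, F. Caubet, A. Jacob de Cordemoy, Sensitivity analysis of a scalar mechanical contact problem with perturbation of the Tresca's friction law, arXiv:2410.11760.

\bibitem{HHM} A. Hannukainen, N. Hyv\"onen, L. Mustonen, An inverse boundary value problem for the $p$-Laplacian, arXiv:1803.10591.

\bibitem{IM} T. Iwaniec, J.J. Manfredi, Regularity of $p$-harmonic functions on the plane, {\it Rev. Mat. Iberoamericana} 5 (1989), 1--19.

\bibitem{K} I.N. Krol', The behavior of the solutions of a certain quasilinear equation near zero cusps of the boundary, {\it Trudy Mat. Inst. Steklov.} 125 (1973), 140--146.

\bibitem{L} P. Lindqvist, {\it Notes on the Stationary $p$-Laplace Equation}, Springer, 2019.

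\bibitem{MSTU} J.J. Manfredi, A. Sobral, E.V. Teixeira, J.M. Urbano, Higher-order estimates for $p$-harmonic functions in the plane, arXiv:2611.24842.

\bibitem{MS} A. Matei, M. Sofonea, Solvability and optimization for a class of mixed variational problems, {\it Optimization} (2019), DOI 10.1080/02331934.2019.1676242; arXiv:1912.04280.

\bibitem{Pa} T.H. Parker, Bubble tree convergence for harmonic maps, {\it J. Differential Geom.} 44 (1996), 595--633.

\bibitem{STU} A. Sobral, E.V. Teixeira, J.M. Urbano, Qualitative-to-quantitative regularity for degenerate equations, arXiv:2610.13137.

\bibitem{SM} M. Sofonea, A. Matei, {\it Variational Inequalities with Applications. A Study of Antiplane Frictional Contact Problems}, Springer, 2009.

\bibitem{ST} M. Sofonea, D.A. Tarzia, On the Tykhonov well-posedness of an antiplane shear problem, arXiv:2008.12730.

\end{thebibliography}

\end{document}
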